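# Bounded Denominators in the Simplex Relaxation for Multiway Cut

Claude

*Autonomous unpublished manuscript*

## Abstract

The relaxation of Călinescu, Karloff, and Rabani for Multiway Cut places the nodes of a graph in a simplex whose $k$ vertices are the terminals. We ask what is lost when the nodes are rounded to points whose coordinates are multiples of $1/N$, rather than to vertices. For $k\ge3$, the worst-case ratio does not tend to 1 as $N$ grows. For three terminals it is exactly $12/11$ for every $N$, the same as for integral solutions. In general it converges, uniformly in $k$, to the value $\Lambda_k$ of a convex variational problem, and no bounded number of points does better. We prove that $\Lambda_k\le 26/(21+\frac5{k-1})<1.2381$. Using a computer-aided certificate of Chakarov and Makarychev, we show that $\Lambda_k>1.2325$ for large $k$. Our results also show that their method, which gives the best known lower bound on the integrality ratio, cannot give a bound above $26/21$.

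## 1 Introduction

An instance of Multiway Cut is an undirected graph with nonnegative edge costs and $k$ terminals. The goal is to separate the terminals from one another by deleting edges of least total cost. Dahlhaus et al. [12] proved that the problem is MAX SNP-hard for $k\ge3$ and gave a $(2-\frac2k)$-approximation. Călinescu, Karloff, and Rabani [7] obtained the ratio $1.5-\frac1k$. They embed the graph in a simplex by linear programming and then move every node to a vertex.

Better roundings of the same relaxation followed [16, 6, 19]. The best published ratio for general $k$ is $1.2787$, due to Brakensiek, Huang, Potechin, and Zwick [4]. Under the Unique Games Conjecture, the integrality ratio of the relaxation is the threshold of approximability [18]. For $k=3$ this ratio is $12/11$ [16, 11]. For large $k$, successive lower bounds are $8/7$ [13], $6/5$ [2], $1.20016$ [3], $1.22232$ [5], and $1.2325$, the last due to Chakarov and Makarychev [8].

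The older distance relaxation always has a half-integral optimum (see [14]). The gap examples for the simplex relaxation in [7] and [13] are also witnessed by half-integral solutions, with nodes midway between two terminals. This suggests a question. Do half-integral solutions, or at least solutions with a large fixed denominator $N$, always come close to the optimum of the simplex relaxation? On a fixed graph the loss certainly vanishes as $N\to\infty$.

We show that in the worst case it does not vanish, and we identify its limit. Let $\Gamma_{k,N}$ be the supremum, over instances with $k\ge3$ terminals, of the ratio between the best solution with denominator $N$ and the fractional optimum. Thus $\Gamma_{k,1}$ is the integrality ratio. We define a constant $\Lambda_k$ by a convex problem on maps of the simplex to itself, and prove that

$$\Lambda_k\le\Gamma_{k,N}\le\Lambda_k+O(N^{-1/44}),$$

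with an absolute implied constant (Theorem 10). The lower bound holds even if a solution may use any bounded number of points, chosen to suit the instance. For three terminals, $\Gamma_{3,N}=12/11$ for every $N$ (Theorem 11). In the worst case, then, a million points of the triangle are no better than its three vertices.

For general $k$, an explicit map gives

$$\Lambda_k\le\frac{26}{21+5/(k-1)}$$

(Theorem 8). For every $k\ge4$ this is below the ratio proved in [4] for integral rounding. Our output is fractional, so it is not a new approximation ratio for Multiway Cut. The bound is nearly tight for large $k$. We show that every certificate of the kind used in [8] is a lower bound on $\lim_k\Lambda_k$, and the computer-aided certificate of that paper then gives

$$1.2325<\lim_{k\to\infty}\Lambda_k\le 26/21<1.2381$$

(Theorem 12). In particular, no such certificate can prove that the integrality ratio exceeds $26/21$. The same holds for the vertex-consistency program of [5] in the limit of fine grids (Proposition 13).

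Several earlier ideas enter the proofs. The duality between instances and random roundings is from Karger et al. [16]. Chakarov and Makarychev exploit the fact that the boundary of a cut separates just two labels at almost every point. We use the corresponding fact for arbitrary maps with finitely many values, and our algorithm shows that it is the only obstruction as $N\to\infty$. Related tools for minimal partitions are the paired calibrations of Lawlor and Morgan [17] and the convex relaxation of Chambolle, Cremers, and Pock [9]. Passing from a Lipschitz map to a linear factorization by averaging derivatives is familiar from Johnson, Lindenstrauss, and Schechtman [15].

The closest earlier result we know concerns flow sparsifiers. Chen and Tan [10] show that contracting a six-terminal network to a bounded number of nodes must sometimes lose a factor of $1+10^{-18}$. Our results give a sharp analogue for the simplex relaxation. With three terminals, the best contraction to a bounded number of nodes raises its value by a factor whose supremum is exactly $12/11$.

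Section 2 defines $\Lambda_k$ and collects some tools. Section 3 gives the algorithm, and Section 4 gives the lower bounds.

## 2 Preliminaries

**Notation.** Let $\Delta=\Delta_k=\{x\in\mathbb R^k: x\ge0,\ \sum_i x_i=1\}$, with vertices $e^1,\dots,e^k$. Let $H=\{v\in\mathbb R^k:\sum_i v_i=0\}$ and $P_N=\Delta\cap\frac1N\mathbb Z^k$. We write $\|v\|=\frac12\sum_i|v_i|$ for *half* the $L_1$ norm. We also write $t^+=\max\{t,0\}$ and $t^-=(-t)^+$.

Every $J\in H$ can be written as

$$J=\sum_{i<j}J_{ij}(e^i-e^j),\qquad\text{with}\quad \sum_{i<j}|J_{ij}|=\|J\|. \tag{1}$$

For $J\ne0$, take $J_{ij}=(J_i^+J_j^--J_j^+J_i^-)/\|J\|$. In particular, the unit ball of $H$ is the convex hull of the vectors $e^a-e^b$.

**The relaxation.** Let $G=(V,E)$ have costs $c(u,v)\ge0$ and terminals $1,\dots,k$. A *solution* assigns a point $x^u\in\Delta$ to each node $u$, with $x^t=e^t$ for each terminal $t$. Its *value* is $\sum_{uv\in E}c(u,v)\|x^u-x^v\|$. Let $Z^*$ be the least value of a solution, and $Z_N$ the least value of a solution with all points in $P_N$. Then $\Gamma_{k,N}=\sup Z_N/Z^*$, over instances with $k$ terminals and $Z^*>0$.

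This ratio is nondecreasing in $k$. Adding an isolated terminal changes neither optimum, because its coordinate can be merged into another one.

**Roundings.** An *$N$-rounding* is a random map $R:\Delta\to P_N$ that fixes the vertices. It has *stretch* at most $\beta$ if

$$\mathbb E\|R(x)-R(y)\|\le\beta\|x-y\|\qquad\text{for all }x,y\in\Delta.$$

Such a rounding shows that $\Gamma_{k,N}\le\beta$. As in [7], we may subdivide the segment $xy$ and check the inequality on each part.

**Routings.** A *routing* of a linear map $L:H\to H$ is a family of linear functionals $\nu_{ij}$ on $H$ such that

$$Lv=\sum_{i<j}\nu_{ij}(v)\,(e^i-e^j)\qquad\text{for all }v\in H.$$

Let $\gamma(L)$ be the minimum, over routings, of $\max_{a,b}\sum_{i<j}|\nu_{ij}(e^a-e^b)|$. This is the norm of factorization through $L_1$. It is convex, it is invariant under permuting the terminals, and it is at least the operator norm of $L$.

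A *profile* is a Lipschitz map $p:\Delta\to\Delta$ that fixes the vertices. Its derivative $Dp(x):H\to H$ exists almost everywhere. The *load* of $p$ is the essential supremum of $\gamma(Dp(x))$, so a profile of load $\beta$ is $\beta$-Lipschitz. Define

$$\Lambda_k=\inf\{\text{load of }p:\ p\text{ is a profile on }\Delta_k\}.$$

**Proposition 1.** *If $Lv=\sum_a v_aJ^a$ for all $v\in H$, where $J^a\in H$ and $\|J^a\|\le\rho$, then $\gamma(L)\le2\rho$.*

**Proof.** Decompose each $J^a$ as in (1), and put $\nu_{ij}(v)=\sum_av_aJ^a_{ij}$. ∎

**Proposition 2.** *There is a 1-Lipschitz map $\Pi$ from the affine hull of $\Delta$ onto $\Delta$ that fixes $\Delta$, preserves membership in $\frac1N\mathbb Z^k$, and has $\Pi(y)=e^t$ whenever $y_i\le0$ for all $i\ne t$.*

**Proof.** For $i=1,\dots,k$ in turn, put $\Pi(y)_i=\min\{y_i^+,\,1-\sum_{l<i}\Pi(y)_l\}$. Since $\sum_i y_i^+\ge1$, the result lies in $\Delta$. The map is continuous and piecewise affine. On each piece it keeps some coordinates and merges all the others into one, so it is 1-Lipschitz. The other properties follow from the formula. ∎

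**Smoothing.** For a profile $p$ and $0<\delta<1$, let $p^\delta(x)=\mathbb E\,p((1-\delta)x+\delta\xi)$, where $\xi$ is uniform in $\Delta$.

**Lemma 3.** *If $p$ has load $\beta$, then $p^\delta$ is continuously differentiable on $\Delta$. Everywhere on $\Delta$ we have $\|p^\delta-p\|\le\beta\delta$ and $\gamma(Dp^\delta)\le\beta$. Moreover, $Dp^\delta$ is $(2\beta k/\delta)$-Lipschitz in operator norm.*

**Proof.** The bound on $\|p^\delta-p\|$ holds because $p$ is $\beta$-Lipschitz. We have $Dp^\delta(x)=(1-\delta)\,\mathbb E\,Dp((1-\delta)x+\delta\xi)$, so the bound on $\gamma$ follows by convexity. The simplex $\delta\Delta$ shares with its translate by $v\in H$ a fraction $((1-\|v\|/\delta)^+)^{k-1}\ge1-k\|v\|/\delta$ of its volume. This gives the Lipschitz bound on $Dp^\delta$. ∎

## 3 The Algorithm

Fix a profile $p$ of load $\beta\le2$. We turn it into an $N$-rounding of stretch close to $\beta$. The algorithm cuts the simplex at random into small cells, on which a smoothed version of $p$ is nearly affine. Within a cell it rounds each term of a routing separately. Crossing between cells causes an extra jump, which is negligible because the cells are much wider than $1/N$.

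**Rounding.** Set $M=\lceil\sqrt N\,\rceil$ and $\delta=1/(4kN^{1/4})$. Define a map $g$ into the affine hull of $\Delta$ by

$$g_i=(1+4k\delta)\,p_i^\delta-4\delta .$$

For each $z\in P_M$, fix an optimal routing $\nu^z$ of $Dg(z)$. Also fix a point $b^z$ with coordinate sum 1, obtained by rounding each coordinate of $g(z)$ up or down to a multiple of $1/N$.

**The Grid Rounding Procedure**

1. Choose $U,U'\in[0,1)$ independently and uniformly. Use the same pair for every $x\in\Delta$.
2. Define $z=z(x)\in P_M$ by $z_1+\dots+z_i=\lfloor M(x_1+\dots+x_i)+U\rfloor/M$ for all $i$.
3. Let $Y(x)=b^z+\frac1N\sum_{i<j}\lfloor N\nu^z_{ij}(x-z)+U'\rfloor\,(e^i-e^j)$.
4. Output $R(x)=\Pi(Y(x))$.

### 3.1 Analysis

**Lemma 4.** *The procedure is an $N$-rounding of stretch at most $\beta+O(k^5N^{-1/4})$.*

**Proof.** By Proposition 2, the output lies in $P_N$. If $x=e^t$, then $z=e^t$ and $Y(x)=b^z$. For $i\ne t$ we have $g_i(e^t)\le2\beta\delta-4\delta\le0$, and so $b_i^z\le0$. Hence $R(e^t)=e^t$.

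Put $\beta'=(1+N^{-1/4})\beta$. By Lemma 3, $\gamma(Dg)\le\beta'$, and $Dg$ is $32k^2N^{1/4}$-Lipschitz. Since $\|x-z(x)\|\le k/M$, Taylor's formula gives

$$\|Y(x)-g(x)\|\le \frac{k^2}N+32k^2N^{1/4}\,\frac{k^2}{M^2}\le 33k^4N^{-3/4}=:\eta .$$

Fix $x,y$ and condition on $U$. Suppose first that $z(x)=z(y)=z$. The identity $\mathbb E|\lfloor s+U'\rfloor-\lfloor s'+U'\rfloor|=|s-s'|$ gives

$$\mathbb E\|Y(x)-Y(y)\|\le\sum_{i<j}|\nu^z_{ij}(x-y)|\le\beta'\|x-y\|.$$

If $z(x)\ne z(y)$, comparison with $g$ gives $\|Y(x)-Y(y)\|\le\beta'\|x-y\|+2\eta$. This case has probability at most $kM\|x-y\|$. As $\Pi$ is 1-Lipschitz, the stretch is at most $\beta'+2kM\eta$. ∎

The next lemma removes the dependence of the error on $k$. As in [7], terminal $k$ receives whatever is left over.

**Lemma 5.** *Let $q\ge3$. If $\Delta_q$ has an $N$-rounding of stretch at most $\beta$, then every $\Delta_k$ has one of stretch at most $\beta(1+O(q^{-1/2}))$.*

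**Proof.** Let $R$ be the given rounding, and put $\delta=q^{-1/2}$. Give each terminal $a$ an independent uniform color $\chi(a)\in\{1,\dots,q-1\}$. Map $x\in\Delta_k$ to $\bar x\in\Delta_q$ by

$$\bar x_c=\sum_{a:\chi(a)=c}\frac{(x_a-\delta)^+}{1-\delta}\qquad(c<q),$$

with the remaining mass in coordinate $q$. Checking the directions $e^a-e^b$ shows that this map is $\frac1{1-\delta}$-Lipschitz.

Choose $t\in(0,\delta)$ uniformly, and call $a$ *active* at $x$ if $x_a>t$. Give the mass $R(\bar x)_c$ to the first active terminal of color $c$, or to terminal $k$ if there is none. This defines an $N$-rounding $R'$ of $\Delta_k$, and

$$\|R'(x)-R'(y)\|\le\|R(\bar x)-R(\bar y)\|+\sum_a R(\bar x)_{\chi(a)},$$

where the sum is over terminals active at exactly one of $x,y$.

After subdividing, we may assume that for each $a$ the numbers $x_a,y_a$ are both at least $\delta$ or both at most $\delta$. In the first case $a$ does not occur in the sum. In the second it occurs with probability $|x_a-y_a|/\delta$. In that case $\bar x$ does not depend on $\chi(a)$, so $\mathbb E\,R(\bar x)_{\chi(a)}\le1/(q-1)$. The stretch is therefore at most $\frac\beta{1-\delta}+\frac2{\delta(q-1)}$. ∎

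### 3.2 A profile of small load

Our profile is a multiple of $x+u(x)$ for a suitable correction $u$. The following criterion bounds its load.

**Lemma 6.** *Let $C$ be a $k\times k$ matrix with zero column sums and $\sum_i\max_aC_{ia}\le1$. Then the restriction of $I+C$ to $H$ has $\gamma\le2$.*

**Proof.** Choose $n\in\mathbb R^k$ with $n_i\ge\max_aC_{ia}$ and $\sum_in_i=1$. Then $s^a=n-Ce^a$ lies in $\Delta$. For $v\in H$ we have $(I+C)v=\sum_av_a(e^a-s^a)$. Apply Proposition 1 with $\rho=1$. ∎

Put $\tau=\frac8{13}$, $\sigma=1-\tau=\frac5{13}$, and $\omega=2\tau-1=\frac3{13}$. Let $K=\{x\in\Delta:\max_ix_i\le\tau\}$. On $K$ we use an extra coordinate, numbered 0, for mass that belongs to no terminal.

**Lemma 7.** *There is a continuous, piecewise affine, nonnegative map $h=(h_0,h_1,\dots,h_k)$ on $K$ with the following properties.*

*(i) For $i\ge1$, if $x_i=\tau$ then $h=\omega e^i$, and if $x_i=0$ then $h_i=0$.*

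*(ii) On each piece, the $h_i$ are given by affine formulas in $x_1,\dots,x_k$ whose sum is identically $\omega$ and which satisfy*

$$\sum_{i=0}^k\max_a\frac{\partial h_i}{\partial x_a}\le1. \tag{2}$$

**Proof.** We define $h$ for $x_1\ge\dots\ge x_k$ and extend it by symmetry. Put $x_{k+1}=0$. Let $\theta\in[0,x_2]$ solve

$$\tau\sum_{b\ge2}\min\{x_b,\theta\}-\sigma(x_1-x_2+\theta)=0. \tag{3}$$

The left side is strictly increasing on $[0,x_2]$. It is nonpositive at $0$ and equals $\tau-x_1\ge0$ at $x_2$. So $\theta$ exists and is unique.

For $i\ge2$, put

$$r_i=\min\Big\{\frac{i-2}3,\ i\omega\Big\},\qquad \lambda_i=\omega-\frac{r_i}i,\qquad y_i=(x_i-\theta)^+.$$

Thus $\lambda_2,\dots,\lambda_6$ are $\frac3{13},\frac{14}{117},\frac5{78},\frac2{65},\frac1{117}$, and $\lambda_i=0$ for $i\ge7$. Define

$$h_0=\sum_{i=2}^kr_i(y_i-y_{i+1}),\qquad h_b=\sum_{i=b}^k\lambda_i(y_i-y_{i+1})\quad(b\ge2),$$

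$$h_1=h_2+\frac\omega\tau(x_1-x_2+\theta).$$

These are nonnegative. If $x_b=x_{b+1}$ with $2\le b<k$, then $h_b=h_{b+1}$. If $x_1=x_2$, then $\theta=0$ and $h_1=h_2$. Hence the symmetric extension is well defined. If $x_1=\tau$, then $\theta=x_2$ and $h=\omega e^1$. If $x_b=0$, then $h_b=0$. This proves (i).

The pieces are the polytopes on which $x_{j+1}\le\theta\le x_j$, for $2\le j\le k$. Fix $j$ and put $d=j\tau-1$. Substituting $\sum_{b>j}x_b=1-\sum_{b\le j}x_b$ into (3) gives

$$\theta=\frac{x_1+\omega x_2+\tau(x_3+\dots+x_j)-\tau}{d}. \tag{4}$$

On this piece $h_b=0$ for $b>j$, while

$$h_b=\lambda_bx_b-\sum_{i=b+1}^j(\lambda_{i-1}-\lambda_i)x_i-\lambda_j\theta\qquad(2\le b\le j),$$

$$h_0=\sum_{i=3}^j(r_i-r_{i-1})x_i-r_j\theta .$$

Since $r_i+i\lambda_i=i\omega$, the formulas for $h_0,\dots,h_k$ sum to

$$\omega\Big(x_2+\sum_{b=2}^jx_b-j\theta+\frac{x_1-x_2+\theta}\tau\Big),$$

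which is identically $\omega$ by (4). It remains to compute the maxima in (2). Write $\partial_a=\partial/\partial x_a$.

For $2\le b\le j$, we have $\partial_bh_b=\lambda_b-\lambda_j\partial_b\theta\ge0$, because $\partial_b\theta\le1$. All other derivatives of $h_b$ are nonpositive. Since $\sum_{b=2}^j\partial_b\theta=1$, these coordinates together contribute $\sum_{b=2}^{j-1}\lambda_b$.

In the formula for $h_1$, the coefficient of $\theta$ is $\omega/\tau-\lambda_j>0$, and $\partial_a\theta$ is largest at $a=1$. Among the remaining terms, only $x_1$ has a positive coefficient. So the maximum is

$$\partial_1h_1=\frac\omega\tau+\frac{\omega/\tau-\lambda_j}d=\frac{3j-13\lambda_j}{8j-13}.$$

If $j=2$, then $h_0=0$. If $j\ge3$, then $r_i-r_{i-1}\le\frac13$ shows that $h_0$ contributes at most $(\frac13-\tau r_j/d)^+$. This equals $\frac1{8j-13}$ for $3\le j\le6$, and $\frac13-\frac{24j}{13(8j-13)}$ for $j\ge7$.

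The contributions are as follows.

| $j$ | from $h_2,\dots,h_k$ | from $h_0$ and $h_1$ | total |
|---|---|---|---|
| 2 | $0$ | $1$ | $1$ |
| 3 | $3/13$ | $76/99$ | $<0.999$ |
| 4 | $41/117$ | $73/114$ | $<0.991$ |
| 5 | $97/234$ | $26/45$ | $<0.993$ |
| 6 | $521/1170$ | $34/63$ | $<0.985$ |
| $\ge7$ | $59/130$ | $\frac13+\frac{15j}{13(8j-13)}\le\frac13+\frac{105}{559}$ | $<0.976$ |

This proves (2). ∎

**Theorem 8.** *Let $k\ge3$ and $\beta_k=26/(21+\frac5{k-1})$. Then $\Lambda_k\le\beta_k$. For every $N$, there is an $N$-rounding of $\Delta_k$ of stretch at most $\beta_k+O(N^{-1/44})$, with an absolute implied constant.*

**Proof.** Put $\mu=\omega+\frac{k\sigma}{k-1}$. On $K$, define

$$u_i=\frac\sigma{k-1}+h_i+\frac{h_0}k\qquad(1\le i\le k).$$

Where $x_t\ge\tau$, define $u_t=\mu-(1-x_t)$, and $u_i=\frac{1-x_t}{k-1}$ for $i\ne t$. The definitions agree at $x_t=\tau$. The map $u$ is nonnegative, its coordinates sum to $\mu$, and $u(e^t)=\mu e^t$. Hence $p(x)=(x+u(x))/(1+\mu)$ is a profile.

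On each piece, the matrix $(\partial_au_i)$ satisfies the hypothesis of Lemma 6. In $K$ this follows from Lemma 7(ii). Where $x_t\ge\tau$, row $t$ has maximum 1 and every other row has maximum 0. So the load of $p$ is at most $2/(1+\mu)=\beta_k$.

Let $q=\lceil N^{1/22}\rceil+2$. If $k\le q$, apply Lemma 4. Otherwise apply Lemma 4 to $\Delta_q$ and then use Lemma 5, noting that $\beta_q\le\beta_k$. ∎

For fixed $N$, the procedure is run only in bounded dimension. The points $b^z$ and routings $\nu^z$ form a finite table, whose entries can be made rational at an arbitrarily small loss. The rounding therefore runs in randomized polynomial time.

## 4 Lower Bounds

We now prove a converse to Lemma 4. We use three standard facts about functions of bounded variation on a bounded open convex set $\Omega$ [1, Chapters 3 and 4].

- The total variation $|DF|(\Omega)$ is lower semicontinuous in $L_1$.
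- A uniformly bounded family with uniformly bounded variation is relatively compact in $L_1$.
- If $F$ has bounded variation and takes finitely many values, then its derivative is concentrated on its jump set. Its derivative in direction $v$ is the measure

$$D_vF=J(y)\,\ell_y(v)\,d\mathcal H(y). \tag{5}$$

Here $\mathcal H$ is surface measure on the jump set, $J(y)$ is the jump of $F$, and $\ell_y$ is the inner product with the unit normal. What matters is that $J(y)$ does not depend on $v$.

**Lemma 9.** *Let $m\ge k\ge3$. Suppose that every instance with $k$ terminals has a solution that uses at most $m$ distinct points and has value at most $\beta Z^*$. Then $\Lambda_k\le\beta$.*

**Proof.** Fix $n$, and consider the maps $f:P_n\to\Delta$ that fix the vertices and take at most $m$ values. Their distance vectors $(\|f(x)-f(y)\|)_{x,y\in P_n}$ form a compact set. The convex hull of this set contains a vector that is coordinatewise at most $(\beta\|x-y\|)_{x,y}$. Otherwise a separating hyperplane would give nonnegative costs on the complete graph on $P_n$ that violate the hypothesis. So there is a random such map $f_n$ with

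$$\mathbb E\|f_n(x)-f_n(y)\|\le\beta\|x-y\|\qquad(x,y\in P_n).$$

Let $\pi_n:\Delta\to P_n$ round all prefix sums down to multiples of $1/n$, and put $F_n=f_n\circ\pi_n$. Then

$$\mathbb E\|F_n(x)-F_n(y)\|\le\beta\|x-y\|+2\beta k/n\qquad(x,y\in\Delta). \tag{6}$$

By the Arzelà–Ascoli argument, a subsequence of the maps $\mathbb EF_n$ converges uniformly to a profile $p$. We show that $p$ has load at most $\beta$.

Let $\Omega$ be the relative interior of $\Delta$. In prefix-sum coordinates, $F_n$ is constant on cubes of side $1/n$. For fixed $k$ there are $O(n^{k-1})$ walls between cubes. Each has area $O(n^{2-k})$ and expected jump $O(1/n)$. Hence $\mathbb E|DF_n|(\Omega)$ is bounded.

By Markov's inequality and compactness, the laws of the $F_n$ are tight in $L_1(\Omega;\Delta)$. By Prokhorov's theorem, a further subsequence converges in law to a random function $F$. The functions with at most $m$ values form a closed subset of this space, and variation is lower semicontinuous. So, almost surely, $F$ has at most $m$ values and bounded variation.

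Fix a smooth $\varphi\ge0$ with compact support in $\Omega$ and $\int\varphi=1$. For $v\in H$, put

$$L_Fv=\int\varphi\,dD_vF=-\int(\partial_v\varphi)F,\qquad t_F(v)=\int\varphi\,d\|D_vF\|.$$

The first quantity is continuous in $F$, so $\mathbb EL_F=\int\varphi\,Dp$. The second is lower semicontinuous in $F$. Since difference quotients converge to $D_vF$ as distributions,

$$t_F(v)\le\liminf_{s\downarrow0}\frac1s\int\varphi(x)\,\|F(x+sv)-F(x)\|\,dx.$$

For each small $s$, the integral on the right is bounded and continuous in $F$. By (6), its expectation is at most $\beta s\|v\|$. Fatou's lemma gives $\mathbb E\,t_F(v)\le\beta\|v\|$.

Now decompose each jump in (5) as in (1). The linear functionals

$$\nu_{ij}(v)=\int\varphi(y)\,J_{ij}(y)\,\ell_y(v)\,d\mathcal H(y)$$

form a routing of $L_F$, and $\sum_{i<j}|\nu_{ij}(v)|\le t_F(v)$.

Consider the pairs $(L,(t_{ab}))$ for which $L$ has a routing with $\sum_{i<j}|\nu_{ij}(e^a-e^b)|\le t_{ab}$ for all $a,b$. They form a polyhedral cone. This cone contains $(L_F,(t_F(e^a-e^b)))$ almost surely, so it contains the expectation. Thus $\gamma(\int\varphi\,Dp)\le\beta$. Letting $\varphi$ concentrate at a Lebesgue point of $Dp$ completes the proof. ∎

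**Theorem 10.** *Let $k\ge3$.*

*(i) For every $m\ge k$ and $\varepsilon>0$, there is an instance with $k$ terminals and $Z^*>0$ in which every solution with at most $m$ distinct points has value greater than $(\Lambda_k-\varepsilon)Z^*$.*

*(ii) For every $N$, we have $\Lambda_k\le\Gamma_{k,N}\le\Lambda_k+O(N^{-1/44})$, with an absolute implied constant.*

**Proof.** An instance with $Z^*=0$ has a multiway cut of cost zero, so (i) follows from Lemma 9. Taking $m=|P_N|$ gives $\Lambda_k\le\Gamma_{k,N}$.

By Theorem 8, $\Lambda_k<2$. Hence Lemma 4 gives $\Gamma_{k,N}\le\Lambda_k+O(k^5N^{-1/4})$. It follows that $\Lambda_k=\lim_N\Gamma_{k,N}$, so $\Lambda_k$ is nondecreasing in $k$. The last paragraph of the proof of Theorem 8, applied to nearly optimal profiles, now gives the uniform bound. ∎

### 4.1 Three terminals

The next argument is a continuous form of the hexagonal instances of [16, 11]. Compare also [8, Section 4].

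**Theorem 11.** *$\Lambda_3=12/11$, and $\Gamma_{3,N}=12/11$ for every $N$.*

**Proof.** By Theorem 10 and [16, 11], we have $\Lambda_3\le\Gamma_{3,N}\le\Gamma_{3,1}=12/11$. Let $p$ be a profile of load $\beta$. We show that $\beta\ge12/11$.

For a functional $\nu$ on $H$, each of the three numbers $|\nu(e^a-e^b)|$ is at most half their sum. An optimal routing of $Dp$ therefore gives, almost everywhere,

$$\operatorname{div}p=\operatorname{tr}Dp=\sum_{i<j}\nu_{ij}(e^i-e^j)\le\frac{3\beta}2 .$$

Let $X=\{x\in\Delta_3:\max_ix_i\le\frac23\}$. In the coordinates $(x_1,x_2)$, this hexagon has area $\frac13$. Each side has length $\frac13$, measured by a coordinate that varies along it. The divergence theorem gives

$$\sum_{i=1}^3\Big(\int_{X\cap\{x_i=2/3\}}p_i-\int_{X\cap\{x_i=0\}}p_i\Big)=\int_X\operatorname{div}p\le\frac\beta2 .$$

Since $p$ is $\beta$-Lipschitz and fixes the vertices, $p_i(x)\ge1-\beta(1-x_i)$. So $p_i\ge1-\beta/3$ where $x_i=\frac23$. Where $x_i=0$, the other two coordinates of $p$ sum to at least $2-\beta$, so $p_i\le\beta-1$. The left side is therefore at least $2-4\beta/3$. This gives $\beta\ge12/11$. ∎

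### 4.2 Many terminals

We recall the certificates of Chakarov and Makarychev [8, Definition 3.3]. Fix an integer $s\ge2$ and a threshold $\tau_0\in(\frac12,1)$. For $S\subseteq\{1,\dots,s\}$ with $|S|\ge2$, let $\Omega_S$ consist of the points of the simplex that are supported on $S$ and have all coordinates at most $\tau_0$. Let $\Phi_i^S$ be its facet $x_i=\tau_0$. Each of these sets carries Lebesgue measure in all but one of its nonconstant coordinates, and a single point has measure 1.

A *flow instance* specifies, for each $S$:

- nonnegative functions $w^S_{ab}$ (for $a<b$ in $S$) and $\epsilon_S$ on $\Omega_S$;
- nonnegative functions $g^S_i$ on $\Phi^S_i$, for $i\in S$;
- tangent vector fields $F^S_i$ on $\Omega_S$, for $i\in S$.

The fields are smooth on the closed cells of a finite polyhedral subdivision, with continuous normal components across walls. Put $F_i^S=0$ for all labels $i\notin S$, including one extra label. Write $F^S_{i,a}$ for coordinate $a$ of $F_i^S$. Three conditions are required.

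(a) For all labels $i,j$ and all $I\subset S$, the quantity $|\sum_{a\in I}(F^S_{i,a}-F^S_{j,a})|$ is at most the total weight $w^S$ of the pairs split by $I$.

(b) On $\Phi_i^S$, we have $F^S_{i,i}=g_i^S$, and $F^S_{j,i}=0$ for $j\ne i$.

(c) On $\Omega_S$, for each $i\in S$, we have $\operatorname{div}F_i^S+\sum_{j\le s,\,j\notin S}F^{S\cup\{j\}}_{i,j}\le\epsilon_S$.

Let $W$, $B$, and $A$ be the sums of the integrals of all the $w^S_{ab}$, all the $g^S_i$, and all the $\epsilon_S$, respectively. The *value* of the flow instance is $(B-A)/(W+(1-\tau_0)B)$, where the denominator is assumed positive.

Theorem 3.5 of [8] gives an explicit flow instance of value greater than $1.2223$. Proposition 3.6 of [8] gives a computer-aided one, with $s=11$ and $\tau_0=249/400$, of value greater than $1.2325$.

**Theorem 12.** *The value of every flow instance is at most $\lim_k\Lambda_k$, and hence at most $26/21$. With Proposition 3.6 of [8], this gives $1.2325<\lim_k\Lambda_k\le26/21$.*

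**Proof.** Fix a flow instance. Let $k>s$, and let $p$ be a profile on $\Delta_k$ of load at most $\beta\le2$. By averaging, we may assume that $p$ commutes with permutations of the terminals. Put $f=p^\delta$. On $\Omega_S$, the coordinates $f_j$ with $j\notin S$ are all equal, so each is at most $1/(k-s)$.

At a point of $\Omega_S$, condition (a) and the max-flow min-cut theorem express $F^S_i-F^S_j$ as $\sum_{a<b}t_{ab}(e^a-e^b)$ with $|t_{ab}|\le w^S_{ab}$. An optimal routing of $Df$ then gives

$$\sum_{i\in S}Df_i(F^S_i)=\sum_{i<j}\nu_{ij}(F^S_i-F^S_j)\le\sum_{a<b}w^S_{ab}\sum_{i<j}|\nu_{ij}(e^a-e^b)|\le\beta\sum_{a<b}w^S_{ab}.$$

By the divergence theorem and (b), the integral of the left side over $\Omega_S$ is

$$\sum_{i\in S}\Big(\int_{\Phi_i^S}g_i^Sf_i-\sum_{j\in S}\int_{\Omega_{S\setminus\{j\}}}f_iF^S_{i,j}-\int_{\Omega_S}f_i\operatorname{div}F_i^S\Big),$$

where the middle term is absent if $|S|=2$.

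Sum over $S$. On $\Phi^S_i$ we have $f_i\ge1-\beta(1-\tau_0)-\beta\delta$. The middle terms with $i=j$ total $O(1/(k-s))$, with a constant depending only on the flow instance. Group the remaining middle terms and the last terms by their domain $\Omega_S$. By (c), the coefficient of each $f_i$ is at least $-\epsilon_S$, so these terms total at least $-A$. Thus

$$\beta W\ge B\,(1-\beta(1-\tau_0)-\beta\delta)-A-O(1/(k-s)).$$

Let $\delta\to0$, then $\beta\to\Lambda_k$, and finally $k\to\infty$. The bound $26/21$ comes from Theorem 8. ∎

Brakensiek et al. [5] certify lower bounds by a different device, the *vertex-consistency program* on the grid $P_n$. It gives each $x\in P_n$ a distribution on $\{i:x_i>0\}\cup\{0\}$, concentrated on $i$ when $x=e^i$. A *cell* is a set $\{y-e^a/n:y_a>0\}$, where $y\in\frac1n\mathbb Z^k$ is nonnegative with coordinate sum $1+\frac1n$. The program gives each cell a joint distribution with the prescribed marginals.

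Every grid edge lies in exactly one cell. For nonnegative edge weights summing to $n$, the certified bound is the least possible expected weight of the edges whose ends get different labels.

**Proposition 13.** *For fixed $k$ and $n\to\infty$, the bound certified by the vertex-consistency program is at most $26/21+o(1)$, uniformly in the weights.*

**Proof.** We keep coordinate 0 as a label. Put $u=h+\sigma e^0$ on $K$, and $u=(x_t-\sigma)e^t+(1-x_t)e^0$ where $x_t\ge\tau$. The map $p=\frac{13}{21}(x+u)$ takes values in the simplex on $\{0,\dots,k\}$. It fixes the terminals, and $p_i=0$ wherever $x_i=0$. The proof of Lemma 6, with one more row, shows that almost everywhere $Dp\,v=\sum_av_aJ^a$, where the $J^a$ have coordinate sum zero and $\|J^a\|\le\frac{13}{21}$. This property is convex, so it passes to $p^\delta$.

For small $\delta$, choose a smooth nondecreasing function $\psi$ that is 0 on $[0,6\delta]$, is 1 on $[1-2\delta,1]$, and has slope at most $1/(1-10\delta)$. Put $f_i=\psi(p^\delta_i)$ for $i\ge1$. These numbers sum to at most 1: if two or more are positive, their sum is at most $(1-12\delta)/(1-10\delta)$. Give the remaining mass to $f_0$.

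Since $\|p^\delta-p\|\le2\delta$, the distributions $f(x)$ are admissible marginals. The map $f$ is continuously differentiable. Its derivative has the form above with $\|J^a\|\le\rho:=\frac{13}{21(1-10\delta)}$, because the map taking $p^\delta$ to $f$ is $\frac1{1-10\delta}$-Lipschitz.

Consider a cell and a point $x=y-e^b/n$ in it. Uniformly over cells,

$$f(y-e^a/n)=f(x)+(J^b-J^a)/n+o(1/n).$$

So every marginal in the cell is within $(\rho+o(1))/n$ of the distribution $\Pi(f(x)+J^b/n)$. Draw one label from this distribution, and couple the label of each point of the cell optimally to it. Each edge is then cut with probability at most $(2\rho+o(1))/n$. Since $\delta$ is arbitrary, the claim follows. ∎

## 5 Concluding Remarks

The main question left open is whether $\Lambda_k$ equals the integrality ratio when $k\ge4$, as it does when $k=3$. If it does for all $k$, then the integrality ratio is at most $26/21$, well below the bound of [4]. If the integrality ratio exceeds $26/21$, then bounded denominators do help, and proving such a lower bound will need an argument that distinguishes multiway cuts from other solutions with finitely many points.

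The exact value of $\lim_k\Lambda_k$ is also open. We chose the constants in Lemma 7 so that the table can be checked by hand, and its rows with $j\ge3$ have a little slack.

Finally, Lemma 9 uses compactness and gives no bound on the size of the instances in Theorem 10. It would be interesting to know how large $N$ must be, in terms of the number of nodes and $\varepsilon$, to ensure that $Z_N\le(1+\varepsilon)Z^*$.
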